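# Empirical coordination beyond the δ-convention: the first-order cost of precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite blocklength results on empirical coordination assume that the typicality threshold satisfies $n\delta_n^2\to\infty$. We show that when the decoder has an observation of its own, the first-order rate changes once this assumption is dropped. We consider finite alphabets, targets of full support and conditional typicality. For a decoder that uses its observation causally and $\sqrt n\,\delta_n\to c\in(0,\infty)$, we give a single-letter formula for the optimal rate at every error probability. For an unrestricted decoder with nontrivial observation and action alphabets and $1/n\le\delta_n=o(n^{-1/2})$, the optimal rate at vanishing error is the Slepian–Wolf rate, whatever the target. The first converse rests on a convolution theorem for communication protocols. This theorem also gives the leading constant in the communication complexity of the gap-Hamming problem under the uniform distribution, for any number of rounds.

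## I. Introduction

Empirical coordination asks how much agents must communicate for the joint frequencies of their observations and actions to approach a prescribed law. The problem was posed for repeated games by Gossner et al. [1] and for networks by Cuff et al. [2]. It was later studied over noisy channels [3] and with interaction [4]. When the decoder has an observation of its own, the optimal rate has the Wyner–Ziv form [4], [5]. Source coding with causal use of such an observation was solved by Weissman and El Gamal [6].

Following the finite blocklength analyses of channel coding [7] and lossy compression [8], Massicot, Cervia and Le Treust [9] bounded the optimal coordination rate for a decoder without observation. They then obtained a converse [10] and the second-order expansion [11]. These works adopt the δ-convention of [12], namely $\delta_n\to0$ and $n\delta_n^2\to\infty$, and the rate tends to $I(U;V)$ for every such sequence. At a given blocklength, however, $\sqrt n\,\delta_n$ is just a number. In the numerical example of [9] it stays below $1/2$.

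This article asks what precision costs when $\sqrt n\,\delta_n$ is bounded. If one agent knows all the sequences, it can measure the error in the joint type and have it corrected at negligible rate. If the decoder has a private observation, part of the error is visible to neither agent, and reducing this part takes a positive rate. Theorem 1 gives the exact trade-off for causal decoders. Theorem 2 shows that, below the scale $n^{-1/2}$ and at vanishing error, any decoder needs as much rate as it would to recover the whole source. Theorem 3 applies the method to interactive protocols.

The closest earlier results concern the computation of types. Ahlswede and Csiszár [13] proved that learning a joint type exactly is as costly as learning the source. In Theorem 2 the counts may be wrong by $o(\sqrt n)$, and the decoder chooses the sequence being counted. For the gap-Hamming problem, Chakrabarti and Regev [14] proved a linear lower bound. Other proofs and related bounds appear in [15]–[17], but to our knowledge the leading constant was not known. Projections onto the statistics that each terminal can observe, as in Definition 2 below, appear in the multiterminal estimators of Han and Amari [18]. Other borrowed ideas are credited where they are used.

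### A. Notation

The sets $\mathcal U,\mathcal Y,\mathcal V$ are finite. **Throughout, the target $P=P_{UYV}$ has full support.** The pairs $(U_t,Y_t)$ are i.i.d. with law $P_{UY}$. We write $\Delta(\mathcal X)$ for the set of probability measures on $\mathcal X$. Information is measured in nats, $h$ is the binary entropy function and $Q$ is the Gaussian tail function.

Let $N(u,y,v)$ and $N(u,y)$ count occurrences in $(U^n,Y^n,V^n)$. The sequence $V^n$ is *conditionally $\delta$-typical* [12] if
$$|N(u,y,v)-N(u,y)P(v|u,y)|\le n\delta\qquad\text{for all }u,y,v.\tag{1}$$
This notion is also used in the proof of [9, Lemma 2]. Under the δ-convention it gives the same first-order rates as joint typicality. At the scale $n^{-1/2}$ it avoids charging the agents for fluctuations of $N(u,y)$, which they cannot influence.

Let $d=|\mathcal U||\mathcal Y||\mathcal V|$, and define $\mathbb R^d$-valued quantities by
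$$f(u',y',v')_{uyv}=\mathbf 1\{u'=u,\,y'=y\}\big(\mathbf 1\{v'=v\}-P(v|u,y)\big),\qquad S_n=\frac1{\sqrt n}\sum_{t=1}^nf(U_t,Y_t,V_t).$$
Then (1) reads $\|S_n\|_\infty\le\sqrt n\,\delta$. We write $\gamma(\Sigma,c)$ for the probability of $[-c,c]^d$ under $\mathcal N(0,\Sigma)$. For $c>0$ this is continuous in $(\Sigma,c)$, including at singular $\Sigma$. Finally, for $x\in[0,1]$,
$$\phi(x)\triangleq\ln2-h\Big(\frac{1-\sqrt x}2\Big)=\sum_{k\ge1}\frac{x^k}{2k(2k-1)}.\tag{2}$$
This function is increasing and convex.

### B. Formulation of the problem

The encoder sees $U^n$ and sends $M=\sigma(U^n)\in\mathcal M$. The decoder sees $M$ and $Y^n$ and plays $V^n=\tau(M,Y^n)$. It is *causal* if $V_t=\tau_t(M,Y^t)$ for every $t$. The network of [9] is the case $|\mathcal Y|=1$, in which every decoder is causal.

**Definition 1.** $\mathsf R(n,\delta,\epsilon)$ is the least value of $\frac1n\ln|\mathcal M|$ among codes for which (1) holds with probability at least $1-\epsilon$. The same minimum over causal decoders is $\mathsf R^{\rm ca}(n,\delta,\epsilon)$.

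Shared randomness changes neither quantity, since it can be fixed at its best value.

**Definition 2.** A *test channel* consists of a finite-valued variable $W$ with $W-U-Y$ Markov and a *decision rule* $G\in\mathcal V^{\mathcal Y}$ determined by $W$, such that $(U,Y,G(Y))\sim P$. Its *residual* is
$$Z=f(U,Y,G(Y))-\alpha(U,W)-\beta(Y,W),$$
where the $\mathbb R^d$-valued functions $\alpha,\beta$ minimize $\mathbb E\|Z\|_2^2$. We put $\Sigma_W=\mathbb E[ZZ^\top]$.

**Theorem 1.** *Let $P$ have full support, let $\epsilon\in(0,1)$, and let $\sqrt n\,\delta_n\to c\in(0,\infty)$. Then $\mathsf R^{\rm ca}(n,\delta_n,\epsilon)$ converges to*
$$\mathsf R^*(c,\epsilon)\triangleq\min\big\{I(U;W|Y)+I(G;Y)\ :\ \gamma(\Sigma_W,c)\ge1-\epsilon\big\},\tag{3}$$
*where the minimum is over test channels. It suffices that $W$ take at most $|\mathcal U||\mathcal V|^{|\mathcal Y|}+d^2+2$ values.*

**Theorem 2.** *Let $P$ have full support, let $|\mathcal Y|,|\mathcal V|\ge2$, and let $1/n\le\delta_n=o(n^{-1/2})$. For every $\epsilon\in(0,1)$,*
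$$H(U|Y)-3\ln\frac1{1-\epsilon}\le\liminf_n\mathsf R(n,\delta_n,\epsilon)\le\limsup_n\mathsf R(n,\delta_n,\epsilon)\le H(U|Y).\tag{4}$$
*In particular, the optimal rate at vanishing error is $H(U|Y)$.*

**Theorem 3.** *Two parties hold independent uniform $n$-bit strings. They must decide, with error probability at most $\epsilon\in(0,1/2)$, whether the Hamming distance between the strings exceeds $n/2$. With any number of rounds and shared randomness, the least worst-case number of bits exchanged is*
$$n\Big(1-\frac{h\big(\sin^2(\pi\epsilon/2)\big)}{\ln2}\Big)+o(n).\tag{5}$$
*A single message, followed by the announcement of the answer, attains (5).*

**Remark 1.** If $|\mathcal Y|=1$, then $Z=0$ and (3) equals $I(U;V)$ for all $c$, the leading term in [9]. The variance in [9, Theorem 1] is that of the part of the information density that the source determines. In (3), the relevant covariance is that of the part of the type that neither agent can determine, and it enters at first order.

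**Remark 2.** For large $c$ the constraint in (3) is inactive, and the value is $\min I(U;G)$, the analogue of the rate in [6]. Suppose now that $|\mathcal Y|,|\mathcal V|\ge2$. Given $W$, each coordinate of $f(U,Y,G(Y))$ is a nonzero multiple of the indicator of one pair $(u,y)$. On a $2\times2$ grid, such an indicator is not the sum of a function of $u$ and a function of $y$. Hence $\Sigma_W=0$ if and only if $W$ determines $U$. By compactness, (3) tends to $H(U|Y)+\min I(G;Y)$ as $c\to0$.

**Remark 3.** Under the δ-convention, the rate for unrestricted decoders at vanishing error is $\min I(U;W|Y)$ over test channels. The converse is in [4], and achievability follows from Lemma 5 below and Chebyshev's inequality. This rate is strictly less than $H(U|Y)$ when $|\mathcal U|\ge2$: take $W=G$, with the values $G(y)$ independent given $U$. Theorem 2 thus shows that the scale in the δ-convention cannot be lowered, for any full-support target on nontrivial alphabets.

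**Remark 4.** Two questions about unrestricted decoders remain open. For $c\in(0,\infty)$, our scheme attains (3) without the term $I(G;Y)$, but we have no matching converse. We also do not know whether the term $3\ln\frac1{1-\epsilon}$ can be removed from (4).

### C. A numerical example

Let $U,Y,V$ be independent uniform signs. Under the δ-convention this target needs no communication at all.

For any test channel, $Y$ is independent of $(U,W)$. With $a=\mathbb E[U|W]$,
$$Z_{uyv}=\tfrac18\,uyv\,G(y)\,(U-a)\,Y .$$
Each coordinate has variance $D/64$, where $D=1-\mathbb E[a^2]$. Therefore $\gamma(\Sigma_W,c)\le1-2Q(8c/\sqrt D)$, with equality when $G$ is a constant map whose value is an independent uniform sign. The rate is $\mathbb E[\phi(a^2)]\ge\phi(1-D)$, with equality for a binary symmetric channel. Hence
$$\mathsf R^*(c,\epsilon)=\phi\bigg(\Big[1-\frac{64c^2}{Q^{-1}(\epsilon/2)^2}\Big]^+\bigg).\tag{6}$$
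The first-order rate depends on $\epsilon$, so the strong converse fails at this scale. The values for $\epsilon=0.1$ are as follows.

| $c$ | $\to0$ | 0.05 | 0.10 | 0.15 | 0.20 | $\ge0.206$ |
|---|---|---|---|---|---|---|
| $\mathsf R^*$ (bits) | 1 | 0.888 | 0.660 | 0.370 | 0.039 | 0 |

## II. Proof of Theorem 1

### A. Further useful notation

A value of $W$ matters only through the posterior law of $U$ and the decision rule. We therefore use the compact space $\mathcal K=\Delta(\mathcal U)\times\mathcal V^{\mathcal Y}$, with elements $\kappa=(\rho,g)$. Put $\rho(u|y)\propto\rho(u)P(y|u)$, which is continuous in $\rho$ by full support. The function $f$ takes its values in
$$\mathcal H=\Big\{x\in\mathbb R^d:\ \sum_vx_{uyv}=0\text{ for all }u,y\Big\}.$$

Call $\mu\in\Delta(\mathcal K\times\mathcal U\times\mathcal Y)$ *calibrated* if its conditional law of $(u,y)$ given $\kappa$ is $\rho(u)P(y|u)$. The next two lemmas are proved in the Appendix.

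**Lemma 1.** *There is a continuous map $z:\mathcal K\times\mathcal U\times\mathcal Y\to\mathcal H$ such that $f(u,y,g(y))-z(\kappa,u,y)$ has the form $\alpha(\kappa,u)+\beta(\kappa,y)$, and*
$$\sum_yP(y|u)\,z(\kappa,u,y)=0,\qquad\sum_u\rho(u|y)\,z(\kappa,u,y)=0.\tag{7}$$
*For any $\mu$, let $P^\mu$ be the law of $(u,y,g(y))$, and set*
$$\Sigma^\mu=\int zz^\top d\mu,\qquad r^\mu=H_P(U,Y)-H_\mu(y|g)-\int H(\rho(\cdot|y))\,d\mu .$$
*These three functionals are weakly continuous, and*
$$\mathsf R^*(c,\epsilon)=\min\{r^\mu:\ \mu\text{ calibrated},\ P^\mu=P,\ \gamma(\Sigma^\mu,c)\ge1-\epsilon\}.\tag{8}$$
*The cardinality bound of Theorem 1 holds.*

Call a function $M$ of $(U^n,Y^n)$ *rectangular* if each of its level sets is the product of a subset of $\mathcal U^n$ and a subset of $\mathcal Y^n$. A message $\sigma(U^n)$ is rectangular, and so is the transcript of a deterministic interactive protocol. Put
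$$C_t=(M,U_{t+1}^n,Y^t)\quad(0\le t\le n),\qquad B_t=(M,U_{t+1}^n,Y^{t-1})\quad(1\le t\le n).$$
Thus $C_{t-1}=(B_t,U_t)$ and $C_t=(B_t,Y_t)$. The sequence $(C_t)$ passes one letter at a time from the encoder's knowledge to the decoder's. This conditioning is standard in interactive coding; see, e.g., [19].

**Lemma 2.** *Let $M$ be rectangular.*

*(i) $C_0,\dots,C_n$ is a Markov chain.*

*(ii) There is a constant $K$, depending only on $P_{UY}$, such that for complex functions $F^-$ of $C_{t-1}$ and $F^+$ of $C_t$,*
$$\mathbb E\,\mathsf{Var}(F^-|B_t)\le K\,\mathbb E\,\mathsf{Var}(F^-|C_t),\qquad\mathbb E\,\mathsf{Var}(F^+|B_t)\le K\,\mathbb E\,\mathsf{Var}(F^+|C_{t-1}).$$

*(iii) Let $D_t$ be real functions of $(C_{t-1},C_t)$ with uniformly bounded second moments. If $\mathbb E[D_t|C_{t-1}]=0$ for all $t$, or if $\mathbb E[D_t|C_t]=0$ for all $t$, then $\mathbb E(\sum_tD_t)^2=O(n)$.*

We write $o_P(1)$ for a term that tends to zero in probability.

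### B. Proof of Theorem 1

The main step says that a sum of terms centered given either end of each transition behaves as fresh Gaussian noise. No code can cancel this noise. The conclusion is analogous to Hájek's convolution theorem in estimation [20].

**Theorem 4 (convolution theorem).** *Let $P_{UY}$ have full support. For each $n$, let $M$ be rectangular. Let $Z_t\in\mathbb R^d$ and $A_t\in\mathbb R^m$ be functions of $(C_{t-1},C_t)$, bounded uniformly in $n$ and $t$, with $d,m$ any fixed integers. Assume that*
$$\mathbb E[Z_t|C_{t-1}]=\mathbb E[Z_t|C_t]=0.\tag{9}$$
*Let $T=\sum_{t=0}^nk_t(C_t)$ for arbitrary $\mathbb R^d$-valued functions $k_t$, and put*
$$\bar Z=\frac1{\sqrt n}\sum_tZ_t,\qquad\hat\Sigma=\frac1n\sum_tZ_tZ_t^\top,\qquad\hat A=\frac1n\sum_tA_t .$$
*Let $\Xi$ be an independent standard Gaussian vector. For every continuous $\Psi$ and every continuous compactly supported $\psi$,*
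$$\mathbb E\big[\psi(T+\bar Z)\Psi(\hat A)\big]-\mathbb E\big[\psi(T+\hat\Sigma^{1/2}\Xi)\Psi(\hat A)\big]\to0.\tag{10}$$

We need two further statements. The first describes what a good code achieves.

**Lemma 3.** *For every test channel and every $R>I(U;W|Y)+I(G;Y)$, there are causal codes with shared randomness, of rate at most $R$ for large $n$, such that $S_n$ converges in law to $\mathcal N(0,\Sigma_W)$.*

The second extracts a test channel from each sample path of an arbitrary causal code. Let
$$\rho_t=\mathbb P[U_t=\cdot\,|B_t],\qquad G_t=\tau_t(M,Y^{t-1},\cdot),\qquad\kappa_t=(\rho_t,G_t).$$
By causality, $\kappa_t$ is a function of $B_t$. Since $M=\sigma(U^n)$, the law of $(U_t,Y_t)$ given $B_t$ is $\rho_t(u)P(y|u)$. Let $\hat\mu_n$ be the empirical measure of $(\kappa_t,U_t,Y_t)_{t\le n}$. It is a random element of the compact space $\Delta(\mathcal K\times\mathcal U\times\mathcal Y)$.

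**Lemma 4.** *For causal codes of rate at most $R$, every subsequential limit in law $\mu$ of $\hat\mu_n$ is almost surely calibrated and satisfies $r^\mu\le R$ almost surely.*

These statements are proved in Sections II-C to II-E. We first deduce Theorem 1 from them.

*Achievability.* Take a minimizer in (3). Append to $W$ a variable that equals $U$ with probability $\eta$ and is an erasure otherwise. The rate grows by at most $\eta\ln|\mathcal U|$, and the covariance becomes $(1-\eta)\Sigma_W$. If $\Sigma_W\ne0$, this strictly increases $\gamma(\cdot,c)$. If $\Sigma_W=0$, then $\gamma=1$ already. In both cases the new value exceeds $1-\epsilon$. Apply Lemma 3 and let $\eta\to0$.

*Converse.* Suppose that causal codes of rate at most $R$ and error at most $\epsilon$ exist along a subsequence. Passing to a further subsequence, assume that $\hat\mu_n$ converges in law to $\mu$.

Put $Z_t=z(\kappa_t,U_t,Y_t)$. Then (7) gives (9). By Lemma 1, $f(U_t,Y_t,V_t)-Z_t$ is a function of $C_{t-1}$ plus a function of $C_t$. Hence $S_n=T+\bar Z$ with $T$ as in Theorem 4. Moreover $\hat\Sigma=\Sigma^{\hat\mu_n}$. Let $\hat A=P^{\hat\mu_n}$, the joint type of $(U^n,Y^n,V^n)$.

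Fix $c'>c$. Choose a continuous $\psi$ with values in $[0,1]$, supported in $[-c',c']^d$ and equal to $1$ near $[-c,c]^d$. Choose a continuous $\Psi$ with values in $[0,1]$ and $\Psi(P)=1$. On the event (1), the joint type is within $o_P(1)$ of $P$. Consequently,
$$1-\epsilon\le\mathbb E[\psi(S_n)\Psi(\hat A)]+o(1).$$

Anderson's inequality [21] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Apply (10), then this inequality conditionally on $(T,\hat\Sigma,\hat A)$, and let $n\to\infty$. We obtain
$$1-\epsilon\le\mathbb E\big[\gamma(\Sigma^\mu,c')\,\Psi(P^\mu)\big].$$
Letting $c'\downarrow c$ and letting $\Psi$ decrease to the indicator of $\{P\}$ gives
$$1-\epsilon\le\mathbb E\big[\gamma(\Sigma^\mu,c)\,\mathbf 1\{P^\mu=P\}\big].$$
With positive probability, therefore, $P^\mu=P$ and $\gamma(\Sigma^\mu,c)\ge1-\epsilon$. Lemma 4 and (8) give $R\ge\mathsf R^*(c,\epsilon)$. ∎

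### C. Bounding the performance of a random code

We use channel simulation with side information. The result is known [4], [19]. The Appendix gives a short proof by the method of Li and Anantharam [22].

**Lemma 5.** *Let $W-X-X'$ be a Markov chain on finite alphabets, let $(X_t,X'_t)$ be i.i.d., and let $R>I(X;W|X')$. With shared randomness, an encoder that sees $X^n$ can generate $W^n$ so that the triples $(X_t,X'_t,W_t)$ are exactly i.i.d. with the given law. It can also send a message of rate at most $R$ from which a decoder that sees $X'^n$ recovers $W^n$ with probability tending to one.*

*Proof of Lemma 3.* Let $\ell=\lceil n^{3/4}\rceil$ and $n'=n-\ell$. Apply Lemma 5 twice to the first $n'$ letters, with independent shared randomness. First generate $G^{n'}$ from $U^{n'}$, without side information. Then generate $W^{n'}$, with $X=(U,G)$ and $X'=(Y,G)$. The total rate can be made arbitrarily close to
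$$I(U;G)+I(U;W|G,Y)=I(G;Y)+I(U;W|Y).$$
The encoder also sends the joint type of $(U^{n'},W^{n'})$ and the last $\ell$ source letters, at a cost of $o(n)$ nats. Decoding errors have vanishing probability, and we disregard them.

For $t\le n'$ the decoder plays $V_t=G_t(Y_t)$. After time $n'$ it recovers $W^{n'}$, and it can then compute
$$L=\sum_{t\le n'}\big(\alpha(U_t,W_t)+\beta(Y_t,W_t)\big)=\sum_{t\le n'}\big(f(U_t,Y_t,V_t)-Z_t\big).$$
Here the $Z_t$ are i.i.d. copies of the residual. The summands are centered and lie in $\mathcal H$. Hence $L\in\mathcal H$, and $L$ is of order $\sqrt n$ in probability.

For $t>n'$ the decoder knows $(U_t,Y_t)=(u,y)$ when it acts. It draws $V_t$ with probabilities
$$P(v|u,y)-\frac{L_{uyv}}{\ell\,P(u,y)} .$$
These sum to one because $L\in\mathcal H$. By full support they are nonnegative with probability tending to one; otherwise the decoder acts arbitrarily. Given such an $L$, the last $\ell$ values of $f$ are independent and bounded, each with mean $-L/\ell$. Therefore
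$$S_n=\frac1{\sqrt n}\sum_{t\le n'}Z_t+o_P(1),$$
and the central limit theorem concludes the proof. ∎

### D. Bounding the rate along a sample path

*Proof of Lemma 4.* We first prove calibration. Let $F$ be continuous on $\mathcal K\times\mathcal U\times\mathcal Y$. Given $C_{t-1}$, the letter $Y_t$ has law $P(\cdot|U_t)$. Given $C_t$, the letter $U_t$ has law $\rho_t(\cdot|Y_t)$. By Lemma 2(iii), the $\hat\mu_n$-integrals of the two continuous functions
$$F(\kappa,u,y)-\sum_{y'}P(y'|u)F(\kappa,u,y'),\qquad F(\kappa,u,y)-\sum_{u'}\rho(u'|y)F(\kappa,u',y)$$
are $o_P(1)$. Their $\mu$-integrals thus vanish almost surely, simultaneously for a countable dense set of functions $F$. It follows that, for $\mu$-almost every $\kappa$,
$$\mu(u,y|\kappa)=\mu(u|\kappa)P(y|u)=\mu(y|\kappa)\rho(u|y).$$
Dividing by $P(y|u)>0$ shows that $\mu(u|\kappa)$ is proportional to $\rho(u)$. So $\mu$ is calibrated.

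For the rate, we factor the probability of the realized sequences:
$$\mathbb P(U^n,Y^n)=\mathbb P(M)\,\mathbb P(Y^n|M)\,\mathbb P(U^n|M,Y^n).\tag{11}$$

For the first factor, $\mathbb E[1/\mathbb P(M)]\le e^{nR}$. Markov's inequality gives
$$-\tfrac1n\ln\mathbb P(M)\le R+o_P(1).\tag{12}$$

For the second factor, fix a kernel $q(y|g)$. Given $M$, the product $\prod_tq(y_t|G_t)$ is a probability mass function in $y^n$, because $G_t$ depends only on $(M,y^{t-1})$. Hence $\mathbb E[\prod_tq(Y_t|G_t)/\mathbb P(Y^n|M)]\le1$. Sum this over the polynomially many conditional types $q$. When $q$ is the realized conditional type, the product equals $\exp(-nH_{\hat\mu_n}(y|g))$. Markov's inequality gives
$$-\tfrac1n\ln\mathbb P(Y^n|M)\le H_{\hat\mu_n}(y|g)+o_P(1).\tag{13}$$

By Lemma 2(i), the third factor equals $\prod_t\rho_t(U_t|Y_t)$. The variables $-\ln\rho_t(U_t|Y_t)$ have bounded second moments and conditional means $H(\rho_t(\cdot|Y_t))$ given $C_t$. Lemma 2(iii) gives
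$$-\tfrac1n\ln\mathbb P(U^n|M,Y^n)=\int H(\rho(\cdot|y))\,d\hat\mu_n+o_P(1).\tag{14}$$

By (11), the left-hand sides of (12)–(14) add up to $H(U,Y)+o_P(1)$. Thus $r^{\hat\mu_n}\le R+o_P(1)$, and continuity gives $r^\mu\le R$. ∎

### E. Proof of Theorem 4

We prove an approximate Stein identity and then integrate it. Enlarging $A_t$, we may assume that it contains the entries of $Z_tZ_t^\top$.

*Step 1: two telescoping sums.* Fix $\theta,\vartheta\in\mathbb R^d$ and $\omega\in\mathbb R^m$. Put
$$\xi_t=\frac{\theta\cdot Z_t}{\sqrt n}+\frac{\omega\cdot A_t}n,\qquad\Phi=\exp\big(i\theta\cdot\bar Z+i\vartheta\cdot T+i\omega\cdot\hat A\big),$$
$$\Phi^-_t=\exp\Big(i\sum_{j\le t}\xi_j+i\vartheta\cdot\sum_{j\le t}k_j(C_j)\Big),\qquad\Phi^+_t=\exp\Big(i\sum_{j>t}\xi_j+i\vartheta\cdot\sum_{j\ge t}k_j(C_j)\Big).$$
Then $\Phi=\Phi^-_{t-1}e^{i\xi_t}\Phi^+_t$. The factor $\Phi^-_t$ depends only on $C_0,\dots,C_t$, and $\Phi^+_t$ depends only on $C_t,\dots,C_n$.

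Let $F^\pm_t=\mathbb E[\Phi^\pm_t|C_t]$, so that $|F_t^\pm|\le1$. The Markov property gives
$$|F^-_t|=\big|\mathbb E[F^-_{t-1}e^{i\xi_t}\,|\,C_t]\big|,\qquad|F^+_{t-1}|=\big|\mathbb E[e^{i\xi_t}F^+_t\,|\,C_{t-1}]\big|.$$
By the first identity,
$$\sum_t\mathbb E\,\mathsf{Var}(F^-_{t-1}e^{i\xi_t}|C_t)=\sum_t\big(\mathbb E|F^-_{t-1}|^2-\mathbb E|F^-_t|^2\big)\le1.$$
Since $|e^{i\xi_t}-1|^2=O(1/n)$, it follows that $\sum_t\mathbb E\,\mathsf{Var}(F^-_{t-1}|C_t)=O(1)$. The second identity gives $\sum_t\mathbb E\,\mathsf{Var}(F^+_t|C_{t-1})=O(1)$ in the same way. By Lemma 2(ii),
$$\sum_t\mathbb E\,\mathsf{Var}(F^-_{t-1}|B_t)+\sum_t\mathbb E\,\mathsf{Var}(F^+_t|B_t)=O(1).\tag{15}$$
This bound does not depend on $M$ or on the functions $k_t$.

*Step 2: the Stein identity.* We have
$$\mathbb E[Z_t\Phi^-_{t-1}\Phi^+_t]=\mathbb E[Z_tF^-_{t-1}F^+_t]=\mathbb E\Big[Z_t\big(F^-_{t-1}-\mathbb E[F^-_{t-1}|B_t]\big)\big(F^+_t-\mathbb E[F^+_t|B_t]\big)\Big].$$
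The first equality is the Markov property. For the second, each of the three added terms is $Z_t$ times a function of $C_{t-1}$ alone or of $C_t$ alone, so its mean is zero by (9). The Cauchy–Schwarz inequality and (15) now give
$$\sum_t\big\|\mathbb E[Z_t\Phi^-_{t-1}\Phi^+_t]\big\|_2=O(1).$$
On the other hand,
$$\Phi^-_{t-1}\Phi^+_t=\Phi e^{-i\xi_t}=\Phi\big(1-i\theta\cdot Z_t/\sqrt n+O(1/n)\big).$$
Substituting this, summing over $t$ and dividing by $\sqrt n$ yields
$$\mathbb E\big[(\bar Z-i\hat\Sigma\theta)\,\Phi\big]=O(n^{-1/2}).$$
By Lemma 2(iii), $\bar Z$ is bounded in $L^2$. The vector $\hat A$ stays in a fixed compact set, on which every continuous function is a uniform limit of linear combinations of the functions $a\mapsto e^{i\omega\cdot a}$. Hence, for every continuous $\Psi$,
$$\mathbb E\big[(\bar Z-i\hat\Sigma\theta)\,e^{i\theta\cdot\bar Z+i\vartheta\cdot T}\,\Psi(\hat A)\big]\to0.\tag{16}$$

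*Step 3: integration.* For $s\in[0,1]$ put
$$J_n(s)=\mathbb E\Big[\exp\Big(is\,\theta\cdot\bar Z+i\theta\cdot T-\tfrac{1-s^2}2\,\theta^\top\hat\Sigma\theta\Big)\Psi(\hat A)\Big].$$
Differentiation in $s$ inserts the factor $i\theta\cdot(\bar Z-is\hat\Sigma\theta)$. Since $\hat\Sigma$ is part of $\hat A$, (16) shows that $J_n'(s)\to0$ for each $s$. The derivatives are uniformly bounded, so $J_n(1)-J_n(0)\to0$.

This is (10) for $\psi(x)=e^{i\theta\cdot x}$. Fourier inversion and dominated convergence extend it to smooth compactly supported $\psi$. Uniform approximation extends it to continuous compactly supported $\psi$. ∎

## III. Proof of Theorem 2

For the upper bound, send $U^n$ with a Slepian–Wolf code [23]. The decoder then chooses $V^n$ so that each $N(u,y,v)$ is within $1$ of $N(u,y)P(v|u,y)$.

For the lower bound, Theorem 4 does not apply, because every action may depend on all of $Y^n$. We use instead the fact that counts are integers while $P(v|u,y)$ is not. Suppose that codes of rate at most $R$ and error at most $\epsilon$ exist along a subsequence, and put $c_n=\sqrt n\,\delta_n\to0$.

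### A. Decoupling the two observations

For small $\eta>0$, define a variable $J\in\mathcal Y$ with $U-J-Y$ Markov by
$$P_{UJ}=\frac{P_{UY}-\eta P_UP_Y}{1-\eta},\qquad P(y|j)=(1-\eta)\mathbf 1\{y=j\}+\eta P_Y(y).$$
Full support makes $P_{UJ}$ a probability distribution. The pair $(U,Y)$ keeps its law, and $H(U|J)\to H(U|Y)$ as $\eta\to0$. Fix $\theta\in(0,1-\epsilon)$. It suffices to prove
$$R\ge H(U|J)-3\ln(1/\theta).\tag{17}$$

Let the triples $(U_t,J_t,Y_t)$ be i.i.d. We have $\mathbb P(U^n|M,J^n)=\mathbb P(U^n|J^n)/\mathbb P(M|J^n)$ and $\mathbb E[1/\mathbb P(M|J^n)]\le e^{nR}$. So, with probability tending to one,
$$\mathbb P(U^n|M,J^n)\le\zeta_n\triangleq\exp\big(-n(H(U|J)-R)+n^{2/3}\big).$$
Fix a value $(m,j^n)$ given which this bound and (1) hold together with probability at least $1-\epsilon-o(1)$. Given this value, $U^n$ and $Y^n$ are independent. Call their laws $\nu$ and $\lambda$, where $\lambda=\prod_tP(\cdot|j_t)$.

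Say that $u^n$ and $y^n$ *match* if $(u^n,y^n,\tau(m,y^n))$ satisfies (1). Consider the sequences $u^n$ with $\nu(u^n)\le\zeta_n$ whose set of matches has $\lambda$-measure at least $\theta$. Their $\nu$-measure is at least $1-\epsilon-\theta-o(1)$. Let $\nu_0$ be $\nu$ conditioned on these sequences. Its atoms are $O(\zeta_n)$.

### B. Constructing a quadratic form

Fix $y_0\in\mathcal Y$ and $v_0\in\mathcal V$. To each $y^n$, with $v^n=\tau(m,y^n)$, associate the vector $b(y^n)=(\chi,\xi)\in\{0,1\}^{2n}$ given by
$$\chi_t=\mathbf 1\{y_t=y_0,\,v_t=v_0\},\qquad\xi_t=\mathbf 1\{y_t=y_0\}.$$

We use a form of dependent random choice [24]. Let $k=3n$. Draw $U^n\sim\nu_0$. Then draw $Y^{(0)},\dots,Y^{(k)}$ independently from $\lambda$ conditioned on matching $U^n$. With $b_j=b(Y^{(j)})$, put
$$\Gamma=I+\sum_{j=1}^kb_jb_j^\top,$$
$$\mathcal A=\{u^n:\ u^n\text{ matches each of }Y^{(1)},\dots,Y^{(k)}\},\qquad\mathcal B=\{y^n:\ b(y^n)^\top\Gamma^{-1}b(y^n)\le3\}.$$

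The $k+1$ numbers $b_j^\top(\Gamma+b_0b_0^\top)^{-1}b_j$ are exchangeable, and their sum is at most $2n$. The one with $j=0$ equals $q/(1+q)$, where $q=b_0^\top\Gamma^{-1}b_0$. Hence $\mathbb E[q/(1+q)]\le2/3$, which gives $\mathbb P[q\le3]\ge1/9$.

With probability at least $1/18$, therefore, the conditional probability of $\{q\le3\}$ given $U^n,Y^{(1)},\dots,Y^{(k)}$ is at least $1/18$. This conditional probability is at most $\lambda(\mathcal B)/\theta$, so in that case $\lambda(\mathcal B)\ge\theta/18$.

Next, the density of $(Y^{(1)},\dots,Y^{(k)})$ with respect to $\lambda^{\otimes k}$ is at most $\nu_0(\mathcal A)\theta^{-k}$. So the event $\nu_0(\mathcal A)<\theta^k/20$ has probability at most $1/20$. Since $1/20<1/18$, we can fix an outcome for which
$$\lambda(\mathcal B)\ge\theta/18,\qquad|\mathcal A|\ge\text{const}\cdot\theta^{3n}/\zeta_n .\tag{18}$$
To prove (17), it remains to show that $|\mathcal A|=e^{o(n)}$.

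Fix $u\in\mathcal U$ and let $p=P(v_0|u,y_0)$. Since $|\mathcal V|\ge2$, we have $0<p<1$. Put $s(y^n)=\chi-p\xi$, $s_j=s(Y^{(j)})$ and
$$\Gamma_u=(1+p^2)I+\sum_{j=1}^ks_js_j^\top .$$
For $y^n\in\mathcal B$ we have $bb^\top\preceq3\Gamma$. Applying the linear map $(\chi,\xi)\mapsto\chi-p\xi$ gives $ss^\top\preceq3\Gamma_u$, that is, $s^\top\Gamma_u^{-1}s\le3$.

For $u^n\in\mathcal A$, let $x\in\{0,1\}^n$ indicate the positions of the letter $u$. Then $x\cdot s_j=N(u,y_0,v_0)-pN(u,y_0)$, with counts computed from $u^n$ and $Y^{(j)}$. Its absolute value is at most $c_n\sqrt n$, and so
$$x^\top\Gamma_ux\le2n+3c_n^2n^2\triangleq\omega_nn^2,\qquad\omega_n\to0.$$
The matrix $\Lambda=I+\Gamma_u/(\omega_nn)$ therefore satisfies
$$x^\top\Lambda x\le2n\quad(u^n\in\mathcal A),\qquad s^\top\Lambda^{-1}s\le3\omega_nn\quad(y^n\in\mathcal B).\tag{19}$$

### C. Counting integer points

**Lemma 6.** *Fix $p\in(0,1)$ and $\eta_0>0$. For each $n$, let $\Lambda\succeq I$ be a symmetric $n\times n$ matrix, and put*
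$$\operatorname{dist}(w)=\min_{a\in\mathbb Z^n}\Big(\tfrac1n(w-a)^\top\Lambda^{-1}(w-a)\Big)^{1/2}.$$
*Let $\xi\in\{0,1\}^n$ have independent coordinates with means in $[\eta_0,1-\eta_0]$. Suppose that, for some $\varepsilon_n\to0$, the probability of $\{\operatorname{dist}(p\xi)\le\varepsilon_n\}$ is bounded away from zero. Then*
$$\#\{x\in\mathbb Z^n:\ x^\top\Lambda x\le2n\}=e^{o(n)}.$$

The lemma applies to the matrix in (19). Under $\lambda$, the coordinates of $\xi$ are independent, and their means are bounded away from $0$ and $1$ because $|\mathcal Y|\ge2$. On $\mathcal B$ we have $\operatorname{dist}(p\xi)\le\sqrt{3\omega_n}$, because $\chi$ is an integer vector.

For each letter $u$, the sequences in $\mathcal A$ thus give only $e^{o(n)}$ indicator vectors. A sequence is determined by its $|\mathcal U|$ indicator vectors, so $|\mathcal A|=e^{o(n)}$. With (18), this proves (17) and Theorem 2. ∎

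*Proof of Lemma 6.* The function $\operatorname{dist}$ is even, subadditive and $\mathbb Z^n$-periodic, and $\operatorname{dist}(w)\le\|w\|_2/\sqrt n$. We first show that the covering radius $\varrho_n=\max_w\operatorname{dist}(w)$ tends to zero.

Consider the Hamming distance from $\xi$ to the set $\{\xi':\operatorname{dist}(p\xi')\le\varepsilon_n\}$. Its variance is $O(n)$ by the Efron–Stein inequality, and it vanishes with probability bounded away from zero. So its mean is $O(\sqrt n)$, and
$$\mathbb E\operatorname{dist}(p\xi)\le\varepsilon_n+O(n^{-1/4})\to0.$$

Let $\mathbb H$ be the closed subgroup of $\mathbb R/\mathbb Z$ generated by $p$. Let $\xi^1,\dots,\xi^m$ be independent copies of $\xi$. The coordinates of $p(\xi^1+\dots+\xi^m)$ modulo $1$ are independent. The $l$-th Fourier coefficient of each has the form $(1-q+qe^{2\pi ilp})^m$ with $q\in[\eta_0,1-\eta_0]$. It equals $1$ if $lp\in\mathbb Z$, and otherwise tends to zero as $m\to\infty$, uniformly in $q$.

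Each coordinate therefore converges in law to Haar measure on $\mathbb H$, uniformly in $q$. It can be coupled with a Haar variable at root-mean-square distance at most $e_m$, where $e_m\to0$. For $w$ Haar-distributed on $\mathbb H^n$, this gives
$$\mathbb E\operatorname{dist}(w)\le m\,\mathbb E\operatorname{dist}(p\xi)+e_m .$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $\mathbb E\operatorname{dist}(w)\to0$. Every $w_0\in\mathbb H^n$ is the difference $(w_0+w)-w$ of two Haar variables, so
$$\max_{w_0\in\mathbb H^n}\operatorname{dist}(w_0)\to0.$$

If $p$ is irrational, then $\mathbb H=\mathbb R/\mathbb Z$ and $\varrho_n\to0$. Otherwise $\mathbb H=\frac1l\mathbb Z/\mathbb Z$ for some integer $l\ge2$, and we use a rescaling argument as in [25]. For any $w$, the vector $lw$ is within $\varrho_n$ of an integer vector $a$, in the norm that defines $\operatorname{dist}$. Thus $w$ is within $\varrho_n/l$ of $a/l$, which represents a point of $\mathbb H^n$. Hence $\varrho_n\le\varrho_n/l+o(1)$, and again $\varrho_n\to0$.

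We conclude with Banaszczyk's Gaussian method [26]. Let $g$ be the density of $\mathcal N(0,\varrho_n\Lambda)$, and let $\Theta(w)=\sum_{a\in\mathbb Z^n}g(w+a)$. We have
$$g(w+a)+g(w-a)\ge2g(a)\exp\Big(-\frac{w^\top\Lambda^{-1}w}{2\varrho_n}\Big).$$
Sum over $a$, choosing the shortest representative of $w$ modulo $\mathbb Z^n$. This gives $\Theta(w)\ge e^{-n\varrho_n/2}\,\Theta(0)$ for every $w$. Since $\Theta$ integrates to $1$ over the unit cube, $\Theta(0)\le e^{n\varrho_n/2}$. By Poisson summation,
$$\Theta(0)=\sum_{x\in\mathbb Z^n}e^{-2\pi^2\varrho_n\,x^\top\Lambda x}\ge e^{-4\pi^2n\varrho_n}\,\#\{x\in\mathbb Z^n:\ x^\top\Lambda x\le2n\}.$$
The count is therefore at most $\exp\big((4\pi^2+\frac12)n\varrho_n\big)=e^{o(n)}$. ∎

## IV. Proof of Theorem 3

Write the strings as independent uniform signs $U^n,Y^n$. The task is to find the sign of $S=n^{-1/2}\sum_tU_tY_t$, and ties have vanishing probability. In nats per letter, (5) equals $\phi(\cos^2\pi\epsilon)$. We use the classical fact that two centered jointly Gaussian variables with correlation $a$ have opposite signs with probability $\frac1\pi\arccos a$.

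*Achievability.* Fix $a\in(\cos\pi\epsilon,1)$. By Lemma 5, the first party can convey, at any rate above $\phi(a^2)$, the output $W^n$ of a binary symmetric channel with $\mathbb E[UW]=a$. The second party announces the sign of $\sum_tW_tY_t$. By the central limit theorem, the error probability tends to $\frac1\pi\arccos a<\epsilon$.

*Converse.* Suppose that a rate $R$ with $0<R<\phi(\cos^2\pi\epsilon)$ suffices along a subsequence. Define $D\in(0,1)$ by $\phi(1-D)=R$, so that $D>\sin^2\pi\epsilon$. Fix the randomness at its best value. Let $M$ be the transcript, including the answer $O\in\{\pm1\}$. Then $M$ is rectangular, and $U^n$ and $Y^n$ are independent given $M$.

Put $a_t=\mathbb E[U_t|B_t]$, $b_t=\mathbb E[Y_t|B_t]$ and $Z_t=(U_t-a_t)(Y_t-b_t)$. Then (9) holds, and
$$U_tY_t=Z_t+U_tb_t+a_t(Y_t-b_t).$$
So $S=T+\bar Z$ as in Theorem 4. Two applications of Lemma 2(iii), one in each direction, give
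$$\hat\Sigma=\frac1n\sum_t(1-a_t^2)(1-b_t^2)+o_P(1).\tag{20}$$
Also $1/\mathbb P(M)=\prod_t(1+a_tU_t)(1+b_tY_t)$. Taking logarithms and using (12) and Lemma 2(iii),
$$\frac1n\sum_t\big(\phi(a_t^2)+\phi(b_t^2)\big)\le R+o_P(1).\tag{21}$$

By (2), the Taylor coefficients of $\phi'$ decrease, so $(1-x)\phi'(x)$ is decreasing. The function $s\mapsto\phi(1-e^{-s})$ is therefore concave. It vanishes at $0$, so it is subadditive, which means that
$$\phi\big(1-(1-x)(1-y)\big)\le\phi(x)+\phi(y)\qquad(x,y\in[0,1]).$$
Combining this with (20), (21) and the convexity of $\phi$ gives $\hat\Sigma\ge D-o_P(1)$.

The variable $T=S-\bar Z$ is bounded in $L^2$. Pass to a subsequence along which $(T,\hat\Sigma,O)$ converges in law, and apply Theorem 4 with $A_t=O$. The limiting variance is at least $D$, so we may split off a Gaussian component of variance $D$. Thus $(S,O)$ converges in law to a pair $(T'+\sqrt D\,\Xi,\,O')$, where $\Xi$ is standard Gaussian and independent of $(T',O')$.

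The first component is standard Gaussian by the central limit theorem. Dividing characteristic functions gives $T'\sim\mathcal N(0,1-D)$. Given $(T',O')$, the best guess of the sign of $T'+\sqrt D\,\Xi$ is the sign of $T'$. The limiting error probability is therefore at least
$$\tfrac1\pi\arccos\sqrt{1-D}>\epsilon,$$
a contradiction. ∎

## Appendix: Proof of the technical lemmas

*Proof of Lemma 1.* Let $F(u,y)$ be one coordinate of $f(u,y,g(y))$. Minimize
$$\sum_u\rho(u)\,\mathsf{Var}\big(F(u,Y)-\beta(Y)\,\big|\,U=u\big)$$
over $\beta\in\mathbb R^{\mathcal Y}$ with $\sum_y\beta(y)=0$. For every $\rho$, the part of the objective that is quadratic in $\beta$ is at least $\min_{u,y}P(y|u)\,\|\beta\|_2^2$. The minimizer is therefore unique, linear in $F$ and continuous in $\rho$.

Put $\alpha(u)=\mathbb E[F(u,Y)-\beta(Y)|U=u]$ and $z=F-\alpha-\beta$. The definition of $\alpha$ and the first-order conditions in $\beta$ give (7). Linearity in $F$ shows that the resulting vector $z$ lies in $\mathcal H$. Continuity of the three functionals follows from that of $z$, of $\rho(\cdot|y)$ and of entropy on a finite set.

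Given a test channel, the law $\mu$ of $((P_{U|W},G),U,Y)$ is calibrated. By (7), $z$ is its residual. Thus $P^\mu=P$, $\Sigma^\mu=\Sigma_W$ and
$$r^\mu=H(U,Y)-H(Y|G)-H(U|Y,W)=I(G;Y)+I(U;W|Y).$$

Conversely, let $\mu$ be calibrated with $P^\mu=P$. The law of $(u,g)$, the integral in $r^\mu$ and the entries of $\Sigma^\mu$ are integrals of $|\mathcal U||\mathcal V|^{|\mathcal Y|}+1+d^2$ continuous functions of $\kappa$. These integrals determine $P^\mu$, $r^\mu$ and $\Sigma^\mu$. By Carathéodory's theorem, they are reproduced by a law of $\kappa$ with at most $|\mathcal U||\mathcal V|^{|\mathcal Y|}+d^2+2$ atoms. Taking $W=\kappa$ gives a test channel with the same rate and covariance.

Finally, the feasible set in (8) is compact. It is nonempty, because $W=(U,G)$ with $G(y)\sim P(\cdot|U,y)$ has zero residual. So the minimum is attained. ∎

*Proof of Lemma 2.* On a level set $\mathcal E\times\mathcal F$ of $M$, the joint probability is
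$$\mathbf 1_{\mathcal E}(u^n)\,\mathbf 1_{\mathcal F}(y^n)\prod_jP(u_j,y_j).$$
When $u_{t+1}^n$ and $y^t$ are fixed, this is a function of $u^t$ times a function of $y_{t+1}^n$. Hence $U^t$ and $Y_{t+1}^n$ are independent given $C_t$, which is (i).

By (i), the variables $D_t$ in (iii) are martingale differences in forward or in backward time. They are therefore orthogonal, which gives (iii).

The same factorization shows that the law of $(U_t,Y_t)$ given $B_t$ has the form $q(u,y)=a(u)b(y)P(u,y)$. With $K=(\max P_{UY}/\min P_{UY})^2$, we have
$$K\,q(u,y)\,q(u',y')\ge q(u,y')\,q(u',y).$$
Summing over $u',y'$ gives $Kq(u,y)\ge q(u)q(y)$. For a function $F$ of $u$ with conditional mean $\bar F(y)$, it follows that
$$K\sum_{u,y}q(u,y)|F(u)-\bar F(y)|^2\ge\sum_{u,y}q(u)q(y)|F(u)-\bar F(y)|^2\ge\mathsf{Var}_q(F).$$
Averaging over $B_t$ gives the first inequality in (ii). The second is symmetric. ∎

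*Proof of Lemma 5.* Let $I=I(X;W|X')$ and $R=I+4\eta$. The parties share independent standard exponential variables $E(w^n)$ and a random hash function with $\lfloor e^{nR}\rfloor$ values.

The encoder selects the sequence $W^n$ that minimizes $E(w^n)/P(w^n|X^n)$. This sequence has conditional law $P(\cdot|X^n)$, and the minimum is a standard exponential variable. The encoder sends the hash of $W^n$.

The decoder forms the list of all $w^n$ with
$$E(w^n)\le e^{n(I+\eta)}P(w^n|X'^n).$$
Since $\frac1n\ln\big(P(W^n|X^n)/P(W^n|X'^n)\big)\to I$ in probability, the list contains $W^n$ with probability tending to one. Its expected size is at most $e^{n(I+\eta)}$. The probability that another member of the list has the same hash is therefore $O(e^{-3n\eta})$. ∎
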